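# The empirical distribution function of dependent variables in $\mathbb L^p$, $2\le p<\infty$: short proofs of two theorems of Dedecker and Merlevède

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedecker and Merlevède proved a central limit theorem in $\mathbb L^p(\mu)$ for the empirical distribution function of a stationary, possibly non-ergodic sequence. It assumes a square integrable envelope and one of three projective conditions, the first for $2\le p<\infty$ and the other two for $p=2$. We give one short proof of the three cases which quotes no central limit theorem. The completeness of the Wasserstein space reduces the problem to bounded martingale differences in finite dimension. We also give a self-contained proof, with the same constants, of their deviation bound for finite $\mu$ and $2\le p<\infty$.

**Mathematics Subject Classification.** 60F05, 60B12, 60E15, 62G30.

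**Keywords and phrases.** Empirical process, projective conditions, martingale approximation, Wasserstein distance, deviation inequalities.

## 1. Introduction

Let $2\le p<\infty$, let $p'$ be the conjugate exponent, and let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R$. Write $\mathbb B$ for the separable Banach space $\mathbb L^p(\mu)$, $\|\cdot\|$ for its norm, and $\langle g,x\rangle=\int gx\,d\mu$. For a $\mathbb B$-valued random variable $U$, we denote by $\|U\|_q$ the norm of $\|U\|$ in $\mathbb L^q(\mathbb P)$. Given real random variables $X_k$ which all have distribution function $F$, put

$$Z_k(t)=\mathbf 1_{X_k\le t}-F(t),\qquad\text{so that}\qquad n(F_n-F)=Z_1+\dots+Z_n,$$

where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$.

Dedecker and Merlevède (2007) [4] obtained two results on this sum, restated below as Theorems 1 and 2. The first is a deviation bound, which they deduce from a martingale inequality of Pinelis (1992) [13]. The second, our main concern, is a central limit theorem under any one of three conditions. Their proof treats the conditions separately. It calls on a non-ergodic version of the Banach-valued martingale theorem of Woyczyński (1975) [17] and on two Hilbert-valued limit theorems from Dedecker and Merlevède (2003) [3]. To identify the covariance, it also uses the theorem of Dedecker and Rio (2000) [6]. Later extensions, due to Dedecker, Merlevède and Pène (2013) [5], Cuny (2017) [2] and Bigot (2023) [1], are stated for ergodic sequences.

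The purpose of this note is to prove both theorems in full without any of these results. The only special property of $\mathbb B$ that we need is the following classical inequality (see Pinelis (1994) [14], Prop. 2.1), whose proof is recalled in the appendix.

**Lemma 1.** *For $x\in\mathbb B$, let $J(x)=\|x\|^{1-p}|x|^{p-1}\operatorname{sign}(x)$, with $J(0)=0$. Then $J(x)$ lies in the unit ball of $\mathbb L^{p'}(\mu)$, and for all $y\in\mathbb B$,*

$$\|x+y\|^2\le\|x\|^2+2\|x\|\,\langle J(x),y\rangle+(p-1)\|y\|^2 .$$

Take $x=d_1+\dots+d_{i-1}$ and $y=d_i$, where the $d_i$ are martingale differences in $\mathbb L^2(\mathbb B)$. The middle term then has mean zero, and by induction

$$\|d_1+\dots+d_n\|_2^2\le(p-1)\sum_{i=1}^n\|d_i\|_2^2. \tag{1.1}$$

In Section 2 we derive the deviation bound from Lemma 1 by convexity. In Section 3 we derive the central limit theorem from (1.1). Section 4 compares these proofs with the earlier ones and says which ideas are borrowed.

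## 2. Deviation bounds

Both theorems use the following coefficients, taken from [4].

**Definition 1.** Let $F_{X_k|\mathcal M}$ be a conditional distribution function of $X_k$ given a $\sigma$-algebra $\mathcal M$. For $1\le q\le\infty$, set

$$\tau_{\mu,p,q}(\mathcal M,X_k)=\|F_{X_k|\mathcal M}-F\|_q .$$

When $\|Z_k\|_1<\infty$, Fubini's theorem gives $F_{X_k|\mathcal M}-F=\mathbb E(Z_k|\mathcal M)$. For a filtration $(\mathcal M_i)$, we write $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$ and $P_i=\mathbb E_i-\mathbb E_{i-1}$.

**Theorem 1** ([4], Th. 1). *Suppose that $\mu$ is finite and $2\le p<\infty$. Let $X_1,\dots,X_n$ have distribution function $F$ and be adapted to a filtration $(\mathcal M_i)_{0\le i\le n}$ with $\mathcal M_0$ trivial. Put $b_i=\sum_{k=i}^n\|F_{X_k|\mathcal M_i}-F_{X_k|\mathcal M_{i-1}}\|_\infty$. Then, for all $x>0$,*

$$\mathbb P\big(\sqrt n\,\|F_n-F\|\ge x\big)\le2\exp\Big(-\frac{nx^2}{2(p-1)\sum_{i=1}^nb_i^2}\Big). \tag{2.1}$$

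*The same bound holds with $b_i$ replaced by $\sum_{k=i}^n\big(\tau_{\mu,p,\infty}(\mathcal M_i,X_k)+\tau_{\mu,p,\infty}(\mathcal M_{i-1},X_k)\big)$.*

*Proof of Theorem 1.* As in [4], which follows Yurinskii (1974) [18], set $d_i=\sum_{k=i}^nP_iZ_k$ and $N_i=d_1+\dots+d_i$. Then $(N_i)$ is a martingale, $N_n=n(F_n-F)$, and $\|d_i\|\le b_i$.

Fix $i$ with $b_i>0$ (otherwise $N_i=N_{i-1}$), and let

$$c=b_i\sqrt{p-1},\qquad r=\|N_{i-1}\|,\qquad \xi=\langle J(N_{i-1}),d_i\rangle/c .$$

We have $|\xi|\le1$ and $\mathbb E_{i-1}\xi=0$. By Lemma 1,

$$\|N_i\|^2\le r^2+2rc\,\xi+c^2=\frac{1+\xi}2(r+c)^2+\frac{1-\xi}2(r-c)^2. \tag{2.2}$$

For $\lambda>0$, the function $s\mapsto\cosh(\lambda\sqrt s)$ is a power series with positive coefficients, so it is increasing and convex on $[0,\infty[$. Apply it to (2.2) and condition on $\mathcal M_{i-1}$:

$$\mathbb E_{i-1}\cosh(\lambda\|N_i\|)\le\frac{\cosh(\lambda(r+c))+\cosh(\lambda(r-c))}2=\cosh(\lambda r)\cosh(\lambda c)\le\cosh(\lambda r)\,e^{\lambda^2c^2/2}.$$

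With $v=(p-1)\sum_ib_i^2$, induction and Markov's inequality give

$$\mathbb P(\|N_n\|\ge x\sqrt n)\le2\exp(-\lambda x\sqrt n+\lambda^2v/2).$$

The choice $\lambda=x\sqrt n/v$ proves (2.1) (if $v=0$, then $N_n=0$). The last assertion follows from the triangle inequality. $\square$

## 3. Central limit theorem over Sobolev balls

Let $T$ be an invertible, bimeasurable, measure preserving map of a probability space $(\Omega,\mathcal A,\mathbb P)$, with invariant $\sigma$-algebra $\mathcal I$. Suppose that the $\sigma$-algebras $\mathcal M_i=T^{-i}(\mathcal M_0)\subseteq\mathcal A$ increase with $i\in\mathbb Z$, and let $\mathcal M_{-\infty}$ be their intersection. We consider $X_k=X_0\circ T^k$, where $X_0$ is real and $\mathcal M_0$-measurable, and we write $\tau_{\mu,p,q}(k)=\tau_{\mu,p,q}(\mathcal M_0,X_k)$. Recall that $(\mathbb E_iU)\circ T^k=\mathbb E_{i+k}(U\circ T^k)$.

For real $s$, let $e_s=\mathbf 1_{[0,s[}$ if $s>0$ and $e_s=-\mathbf 1_{[s,0[}$ if $s\le0$. The Sobolev ball $W_{p',1}(\mu)$ consists of the functions of the form

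$$f(s)=f(0)+\langle f',e_s\rangle,\qquad f'\text{ in the unit ball of }\mathbb L^{p'}(\mu).$$

By Hölder's inequality, $h(x)=(\langle f',x\rangle)_{f}$ defines a continuous linear map from $\mathbb B$ to $\ell^\infty(W_{p',1}(\mu))$. Its range, with the supremum norm, is denoted by $G_{p'}(\mu)$. The empirical process and the envelope are

$$G_n(f)=\frac1{\sqrt n}\sum_{k=1}^n\big(f(X_k)-\mathbb Ef(X_k)\big),\qquad Y_{p,\mu}=\|e_{X_0}\| .$$

Thus $Y_{p,\mu}^p$ equals $\mu([0,X_0[)$ or $\mu([X_0,0[)$, according to the sign of $X_0$.

**Theorem 2** ([4], Th. 2). *Suppose that $\mathbb E(Y_{p,\mu}^2)<\infty$ and that at least one of the following holds:*

1. *$2\le p<\infty$ and $\sum_{k>0}\tau_{\mu,p,2}(k)<\infty$;*
2. *$p=2$, $\mu$ is finite, and $\sum_{k>0}\tau_{\mu,2,1}(k)<\infty$;*
3. *$p=2$, $F_{X_0|\mathcal M_{-\infty}}=F$, and $\sum_{k>0}\|F_{X_k|\mathcal M_0}-F_{X_k|\mathcal M_{-1}}\|_2<\infty$.*

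*Then $G_n$ converges in distribution in $G_{p'}(\mu)$. Conditionally on $\mathcal I$, the limit is a centered Gaussian process with covariance*

$$\Gamma(f,g)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(X_0),g(X_k)|\mathcal I).$$

### 3.1. Conditional laws

The absence of ergodicity is handled by the following known fact.

**Lemma 2.** *Let $a,b\in\mathbb Z$, and let $\xi$ be an integrable, $\mathcal M_b$-measurable scalar random variable. Then $\mathbb E(\xi|\mathcal I)=\mathbb E(\mathbb E_a\xi|\mathcal I)$.*

*Proof of Lemma 2.* We may assume that $\xi$ is real, that $a<b$ and, after subtracting $\mathbb E_a\xi$, that $\mathbb E_a\xi=0$. By the ergodic theorem, $\eta=\mathbb E(\xi|\mathcal I)$ is the almost sure limit of the $\mathcal M_a$-measurable variables $n^{-1}\sum_{k=b-a}^n\xi\circ T^{-k}$. Hence $\mathbb E|\eta|=\mathbb E(\xi\operatorname{sign}\eta)=\mathbb E((\mathbb E_a\xi)\operatorname{sign}\eta)=0$. $\square$

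Let $\mathcal P$ be the set of laws on $\mathbb B$ with a finite second moment. The Wasserstein distance $w(\nu,\nu')$ is the infimum of $\|U-U'\|_2$ over all couplings $(U,U')$ of $\nu$ and $\nu'$. We use two textbook facts, valid over every separable Banach space (Villani (2009) [15], Def. 6.8, Ths. 6.9 and 6.18).

* The metric space $(\mathcal P,w)$ is complete and separable.
* One has $w(\nu_n,\nu)\to0$ if and only if $\nu_n\to\nu$ weakly and $\int\|x\|^2d\nu_n\to\int\|x\|^2d\nu$. In that case $\int\varphi\,d\nu_n\to\int\varphi\,d\nu$ for every continuous $\varphi$ of at most quadratic growth.

In particular, the set $\mathcal G$ of centered Gaussian laws in $\mathcal P$ is closed, since it is defined by the equations $\int e^{i\langle g,x\rangle}d\nu=\exp(-\frac12\int\langle g,x\rangle^2d\nu)$ for $g\in\mathbb L^{p'}(\mu)$. Moreover, the $\mathcal I$-measurable random elements of $\mathcal P$ form a complete space for the distance $\rho(\nu,\nu')=\mathbb E\min(1,w(\nu,\nu'))$ of convergence in probability.

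For $U\in\mathbb L^2(\mathbb B)$, let $\Lambda(U)$ be the conditional law of $U$ given $\mathcal I$. The conditional law of a pair $(U,U')$ is a coupling of $\Lambda(U)$ and $\Lambda(U')$, so $w(\Lambda(U),\Lambda(U'))^2\le\mathbb E(\|U-U'\|^2|\mathcal I)$. Approximating $U$ by simple variables, we see that $\Lambda(U)$ is an $\mathcal I$-measurable random element of $\mathcal P$. The same inequality gives

$$\rho(\Lambda(U),\Lambda(U'))\le\|U-U'\|_2. \tag{3.1}$$

### 3.2. A criterion of Gordin type

For $U\in\mathbb L^2(\mathbb B)$, put

$$S_n(U)=\sum_{k=1}^nU\circ T^k,\qquad\nu_n(U)=\Lambda\Big(\frac{S_n(U)}{\sqrt n}\Big),\qquad\|U\|_+=\limsup_{n\to\infty}\frac{\|S_n(U)\|_2}{\sqrt n}.$$

The last quantity is a seminorm with values in $[0,\infty]$. By telescoping, $\|U-U\circ T^j\|_+=0$ for every $j$. By (1.1),

$$\|S_n(P_jU)\|_2\le\sqrt{(p-1)n}\;\|P_jU\|_2. \tag{3.2}$$

**Proposition 1.** *Let $U\in\mathbb L^2(\mathbb B)$ be $\mathcal M_0$-measurable, and suppose that $\|\mathbb E_{-m}U\|_+\to0$ as $m\to\infty$. Then $\nu_n(U)$ converges for $\rho$ to an $\mathcal I$-measurable random element of $\mathcal G$.*

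*Proof of Proposition 1.* Let $\mathcal C$ be the set of all elements of $\mathbb L^2(\mathbb B)$ for which the conclusion holds.

*Step 1: $\mathcal C$ is closed for $\|\cdot\|_+$.* Let $U_j\in\mathcal C$ have limit $\gamma_j$, and suppose that $\varepsilon_j=\|U'-U_j\|_+\to0$. By (3.1),

$$\limsup_{n\to\infty}\rho(\nu_n(U'),\gamma_j)\le\varepsilon_j .$$

Hence $(\nu_n(U'))_n$ is a Cauchy sequence, and its limit $\gamma$ satisfies $\rho(\gamma,\gamma_j)\le\varepsilon_j$. Since $\mathcal G$ is closed, $\gamma\in\mathcal G$ almost surely.

*Step 2: $\mathcal C$ contains $d=P_0V$ whenever $V$ takes finitely many values.* The variable $d$ is bounded and lies in the span of these values. All norms on this span being equivalent, we may work in a Euclidean space $\mathbb R^r$. Let $\Sigma=\mathbb E(dd^\top|\mathcal I)$. Fix $u\in\mathbb R^r$ and put

$$\xi_k=u^\top d\circ T^k,\qquad\Pi_n=\prod_{k=1}^n\Big(1+\frac{i\xi_k}{\sqrt n}\Big).$$

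The $\xi_k$ are martingale differences bounded by some constant $K$. Thus $|\Pi_n|\le e^{K^2/2}$ and $\mathbb E_0\Pi_n=1$. Lemma 2 gives $\mathbb E(\Pi_n|\mathcal I)=1$, and also $\mathbb E(\xi_j\xi_k|\mathcal I)=0$ for $j\ne k$. By the latter, every $\nu_n(d)$ has second moment matrix $\Sigma$.

Since $e^{is}=(1+is)\exp(-s^2/2+O(|s|^3))$ as $s\to0$,

$$\exp\Big(\frac i{\sqrt n}\sum_{k=1}^n\xi_k\Big)=\Pi_n\exp\Big(-\frac1{2n}\sum_{k=1}^n\xi_k^2+O(n^{-1/2})\Big)=\Pi_n\,e^{-u^\top\Sigma u/2}+\delta_n ,$$

where the $\delta_n$ are uniformly bounded and, by the ergodic theorem, tend to $0$ almost surely. Conditioning on $\mathcal I$ and using dominated convergence, we find that the characteristic function of $\nu_n(d)$ at $u$ tends almost surely to $e^{-u^\top\Sigma u/2}$.

Outside one null set, this holds for all $u\in\mathbb Q^r$. It then holds for all $u$, because laws with the same second moments have equicontinuous characteristic functions. By Lévy's theorem, $\nu_n(d)\to\mathcal N(0,\Sigma)$ weakly, almost surely. The second moments agree, so the convergence holds for $w$.

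*Step 3: $U$ is a limit of such variables.* Let $R_m=\sum_{j=0}^{m-1}U\circ T^j$. We have

$$U=\mathbb E_{-m}U+\sum_{j=0}^{m-1}P_{-j}U\qquad\text{and}\qquad P_0R_m=\sum_{j=0}^{m-1}(P_{-j}U)\circ T^j .$$

The difference of these two sums has seminorm zero. Hence, by (3.2),

$$\|U-P_0V\|_+\le\|\mathbb E_{-m}U\|_++2\sqrt{p-1}\,\|R_m-V\|_2 .$$

To make the right-hand side small, choose first $m$ large, and then $V$ close to $R_m$ with finitely many values. By Steps 1 and 2, $U\in\mathcal C$. $\square$

### 3.3. Proof of Theorem 2

Since $e_s(t)=\mathbf 1_{0\le t}-\mathbf 1_{s\le t}$, we have $Z_k=\mathbb E(e_{X_k})-e_{X_k}$. Therefore $\|Z_0\|_2\le2\|Y_{p,\mu}\|_2<\infty$, and for $f\in W_{p',1}(\mu)$,

$$f(X_k)-\mathbb Ef(X_k)=-\langle f',Z_k\rangle,\qquad\text{so that}\qquad G_n=-h\big(S_n(Z_0)/\sqrt n\big). \tag{3.3}$$

Fix $f,g\in W_{p',1}(\mu)$ and let $c_k=\mathbb E(\langle f',Z_0\rangle\langle g',Z_k\rangle|\mathcal I)$. We first check that

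$$\lim_{m\to\infty}\|\mathbb E_{-m}Z_0\|_+=0\qquad\text{and}\qquad\sum_{k\in\mathbb Z}\mathbb E|c_k|<\infty. \tag{3.4}$$

Exchanging $f$ and $g$ turns $c_k$ into $c_{-k}$, so it is enough to consider $k\ge0$.

*Cases 1 and 3.* Let $\theta_k=\|P_0Z_k\|_2$. In both cases,

$$\sum_{k\ge0}\theta_k<\infty\qquad\text{and}\qquad\|\mathbb E_{-m}Z_0\|_2=\tau_{\mu,p,2}(m)\to0 .$$

In case 1, this follows from $\theta_k\le\tau_{\mu,p,2}(k)+\tau_{\mu,p,2}(k+1)$. In case 3, the series converges by assumption, and the limit follows from the reverse martingale theorem, which extends from simple variables to $\mathbb L^2(\mathbb B)$ by density.

Thus $\mathbb E_{-m}Z_0=\sum_{j\ge m}P_{-j}Z_0$ in $\mathbb L^2(\mathbb B)$. Summing (3.2) for fixed $n$, we get

$$\|\mathbb E_{-m}Z_0\|_+\le\sqrt{p-1}\sum_{j\ge m}\theta_j\to0 .$$

Next insert the expansions $Z_0=\sum_{i\le0}P_iZ_0$ and $Z_k=\sum_{j\le k}P_jZ_k$ in $c_k$. The terms with $i\ne j$ vanish, by Lemma 2 with $a=\max(i,j)-1$. So $\mathbb E|c_k|\le\sum_{j\ge0}\theta_j\theta_{j+k}$, which is summable in $k$.

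*Case 2.* Now $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbb B$, and both $Z_0$ and $U=\mathbb E_{-m}Z_0$ are bounded in norm by $K=\mu(\mathbb R)^{1/2}$. For $k\ge0$,

$$|\mathbb E\langle U,U\circ T^k\rangle|=|\mathbb E\langle U,\mathbb E_{-m}Z_k\rangle|\le K\tau_{\mu,2,1}(m+k).$$

Expanding $\|S_n(U)\|_2^2$, we obtain $\|\mathbb E_{-m}Z_0\|_+^2\le2K\sum_{k\ge m}\tau_{\mu,2,1}(k)\to0$. Lemma 2 with $a=0$ gives $\mathbb E|c_k|\le K\tau_{\mu,2,1}(k)$. This proves (3.4).

*The limit.* By Proposition 1, $\nu_n(Z_0)$ converges in probability, for $w$, to an $\mathcal I$-measurable random element $\gamma$ of $\mathcal G$. Equip $\Omega\times\mathbb B$ with the probability $\mathbb P(d\omega)\gamma_\omega(dx)$ and let $G(\omega,x)=x$, so that $G$ has conditional law $\gamma$ given $\mathcal I$. For bounded continuous $\varphi$,

$$\mathbb E\varphi\big(S_n(Z_0)/\sqrt n\big)=\mathbb E\int\varphi\,d\nu_n(Z_0)\longrightarrow\mathbb E\int\varphi\,d\gamma=\mathbb E\varphi(G).$$

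By (3.3) and the continuity of $h$, $G_n$ converges in distribution in $G_{p'}(\mu)$ to $-h(G)$, which is a centered Gaussian process conditionally on $\mathcal I$.

*The covariance.* Second moments pass to the limit under $w$. Hence, with limits taken in probability,

$$\int\langle f',x\rangle\langle g',x\rangle\,\gamma(dx)=\lim_n\mathbb E\big(G_n(f)G_n(g)|\mathcal I\big)=\lim_n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)c_k=\sum_{k\in\mathbb Z}c_k ,$$

where the last equality uses (3.4). Finally, $\|\mathbb E_{-m}Z_0\|_1\to0$ in all three cases, so Lemma 2 shows that $\langle f',Z_0\rangle$ and $\langle g',Z_k\rangle$ are centered given $\mathcal I$. By (3.3), $c_k=\operatorname{Cov}(f(X_0),g(X_k)|\mathcal I)$, and the covariance is $\Gamma$. $\square$

**Remark 1.** Under the assumptions of Theorem 2, we have proved slightly more: the conditional law of $\sqrt n(F_n-F)$ given $\mathcal I$ converges in probability for the Wasserstein distance. Also, the restriction $p=2$ was not used in case 3, which therefore holds for $2\le p<\infty$. For ergodic $T$, this extension is contained in Proposition 6 of [5].

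## 4. Comparison with earlier proofs

### 4.1. The central limit theorem

The earlier proofs pass through a limit theorem in infinite dimension. Those used in [4] were listed in the introduction. The closest later treatment of cases 1 and 3 is that of Dedecker, Merlevède and Pène (2013) [5], which uses Woyczyński's argument in a space with a Schauder basis. Case 2 is covered by Bigot (2023) [1]. Her proof combines a decomposition into blocks, Rosiński's theorem for martingale arrays, a uniform integrability result from [6], a moment inequality for dependent sequences and a Schauder basis. Both results assume ergodicity. On the other hand, they give a functional limit theorem and a weaker projective condition respectively, which we do not claim.

The simplification here comes from taking the closure at the level of conditional laws, in a complete metric which controls second moments. Step 1 then yields the convergence, the existence of a Gaussian law on $\mathbb B$ and the convergence of covariances at the same time. No tightness estimate, basis or ergodic decomposition is needed. The only limit left to compute is that of Step 2, where the increments are bounded and no truncation is required.

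The other ingredients are known.

* Approximation by finite sums of projections in the seminorm $\|\cdot\|_+$ goes back, for real variables, to Gordin (1969) [7]; see also Zhao and Woodroofe (2008) [19].
* Gordin and Peligrad (2011) [8] derived the real-valued analogues of cases 2 and 3 from a single seminorm criterion. Their work is the closest to Proposition 1 and to our verification of (3.4).
* Approximation by simple variables is the device of Hoffmann-Jørgensen and Pisier (1976) [10] for independent variables in spaces of type 2.
* The product $\Pi_n$ is that of McLeish (1974) [12].
* For facts of the kind stated in Lemma 2, see Volný (1987) [16] and Dedecker and Rio (2000) [6].

### 4.2. The deviation bound

The gain here is more modest. The martingale inequality behind (2.1), and the use of the hyperbolic cosine, are due to Pinelis [13, 14], whose argument rests on a differential inequality for $s\mapsto\cosh(\lambda\|x+sy\|)$. We use instead the chord argument of Hoeffding (1963) [9], applied to the squared norm. In the Euclidean plane, the same chord bound appears in Juškevičius and Šileikis (2026) [11], Lemma 6. Formula (2.2) carries it over to $\mathbb L^p(\mu)$ with no loss in Pinelis's constant.

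## 5. Appendix: proof of Lemma 1

The first assertion follows from $(p-1)p'=p$. If $x$ and $y$ are linearly dependent, the inequality holds because it becomes an identity when $p-1$ is replaced by $1$.

Otherwise, $u(s)=\|x+sy\|^p$ is positive. Since $p\ge2$, it is of class $C^2$ by dominated convergence, and Hölder's inequality gives

$$u''(s)=p(p-1)\int|x+sy|^{p-2}y^2\,d\mu\le p(p-1)\,u(s)^{1-2/p}\|y\|^2 .$$

Let $\phi=u^{2/p}$. As $2/p\le1$, the term in $(u')^2$ of $\phi''$ is nonpositive, so that

$$\phi''\le\frac2p\,u^{2/p-1}u''\le2(p-1)\|y\|^2 .$$

Since $\phi(0)=\|x\|^2$, $\phi'(0)=2\|x\|\langle J(x),y\rangle$ and $\phi(1)=\|x+y\|^2$, Taylor's formula completes the proof. $\square$
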